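# The Capture Angle of Relative Uncertainty Learning with Non-Stationary Inputs: A Sixty-Degree Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the convergence theory of relative uncertainty learning, started from pseudo-orthonormal weights, extends to inputs whose covariance varies in time while its principal subspace stays fixed. The covariance is assumed bounded and uniformly positive definite, with $\lambda_{q+1}/\lambda_q\le\rho<1$ at all times. Learning then succeeds whenever the largest initial principal angle is below $\arccos\big(\tfrac12\sqrt{1-\sqrt{1-\rho}}\big)$, an angle that exceeds $60^\circ$. Switching inputs are constructed to show that no larger angle works in all dimensions. For a network with $p$ inputs and $q$ outputs, the best angle valid for all $\rho<1$ is $\pi/3+(1+o(1))/\sqrt{6n}$ as $n=\min\{q,p-q\}\to\infty$. The corresponding angle for Oja's flow is $90^\circ$.

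**Keywords:** Relative uncertainty; Principal subspace analysis; Non-stationary signals; Principal angles; Domain of attraction.

## 1 Introduction

An unsupervised network is often asked to learn a persistent feature of a signal whose other statistics fluctuate. In subspace analysis, the powers and correlations of the sources and of the noise may change while the signal subspace does not. Every instantaneous learning criterion then has the same optimal subspace, and one expects the network to find it.

This paper tests that expectation on Xu's relative uncertainty theory (RUT) [11], whose criterion is a ratio of functions of two determinants. Fiori [3] showed that RUT learning preserves pseudo-orthonormality of the weights, and studied its convergence through the growth of a determinant. That argument needs a stationary input. Its conclusion ([3], Theorem 9) also needs a restriction on the initial state, since a subspace spanned by non-principal eigenvectors never moves.

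We ask how close the initial subspace must be to the target for learning to succeed, however the covariance fluctuates around a fixed principal subspace. We call the answer the *capture angle*. For pseudo-orthonormal initial weights, and under the regularity assumptions of Section 3, we prove two sharp results:

- If $\lambda_{q+1}/\lambda_q\le\rho<1$ at all times, the capture angle is at least $\arccos\big(\tfrac12\sqrt{1-\sqrt{1-\rho}}\big)$. It tends to this value as $n=\min\{q,p-q\}\to\infty$.
- Its infimum over all $\rho<1$ is $\pi/3+(1+o(1))/\sqrt{6n}$.

Neither result depends on the two free functions in the criterion. In our examples, finitely many changes of covariance make the network permanently orthogonal to a principal direction, although every covariance used has the correct principal subspace.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 collects the lemmas. The two results are proved in Sections 5 and 6. Section 7 discusses their scope, and Section 8 concludes.

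## 2 Generalities on domains of attraction of subspace rules

The best understood subspace rule is Oja's flow $\dot U=(I-UU^T)AU$. For constant $A$ with a spectral gap, it converges to the principal subspace whenever all initial principal angles are acute [12]. Tsuzuki and Ohki [10] treat general square matrices, and Ohki [9] studies tracking for smoothly varying ones. Alimisis and Vandereycken [1] analyze the related Riemannian gradient method.

For the inputs considered here, acute angles still suffice for Oja's flow. In the notation of Section 3, the matrix $T=U_2U_1^{-1}$ obeys $\dot T=LT-T\Lambda$, which is a uniform contraction.

Determinant-based rules behave differently. On orthonormal weights, RUT reduces to the same equation as the "novel information criterion" of Miao and Hua [7]. The convergence of the associated discrete algorithm is discussed in [5]. The continuous-time analyses in [3, 7] use the criterion, or the determinant within it, as a Lyapunov function. For constant $A$, comparison with the second-best critical value gives the sufficient condition $\prod_i\cos^2\theta_i>\lambda_{q+1}/\lambda_q$. This region shrinks to a point as the gap closes, and the argument does not apply to variable $A$. We know of no earlier capture angle for these rules with non-stationary inputs.

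Two tools come from elsewhere. The case $m\le3$ of Lemma 3 is a form of the Ogura–Yamada bound for a composition of two firmly nonexpansive maps [8]. The whole lemma may also be read off the cardioid that Huang, Ryu and Yin [6] associate with such compositions; we give a direct algebraic proof. Lemma 7 uses the classical relaxation argument of control theory [2].

## 3 General definitions and problem formulation

We use the following notation:

- The integers $p,q$ satisfy $1\le q<p$, and $n:=\min\{q,p-q\}$. The symbol $\preceq$ denotes the order of symmetric matrices, and $x_+:=\max\{x,0\}$.
- A *frame* is a $p\times q$ matrix $U$ with $U^TU=I_q$. A matrix $W=wU$ with $w>0$ is *pseudo-orthonormal*.
- The target subspace $\mathcal P$ is spanned by the first $q$ coordinate vectors. The first $q$ rows of $U$ form $U_1$, and the others form $U_2$.
- The eigenvalues of $Y:=U_2^TU_2$ are $\sin^2\theta_i$, where $\theta_i\in[0,\pi/2]$ are the principal angles between the range of $U$ and $\mathcal P$. At most $n$ of them are nonzero. The largest is denoted by $\hat\theta$.

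**Definition 1 (Admissible input.)** *Let $0<\rho\le1$. A symmetric positive-definite matrix $A=\Lambda\oplus L$, with $\Lambda$ of size $q\times q$, is $\rho$-admissible if $\lambda_{\max}(L)\le\rho\,\lambda_{\min}(\Lambda)$. A $\rho$-admissible input is a piecewise continuous covariance $A(t)$, $t\ge0$, with values in a compact set of such matrices.*

The RUT learning system is
$$\frac{dW}{dt}=\frac12\frac{\partial}{\partial W}\frac{\varphi(\det W^TA(t)W)}{\psi(\det W^TW)}.\tag{1}$$
We assume that $\varphi,\psi$ are smooth and positive on $(0,\infty)$ and that $\varphi'>0$. We also assume that, for each $\lambda>0$, the function $\varphi(\lambda u)/\psi(u)$ has exactly one critical point $\bar u(\lambda)$, which is a maximum. One example is $\varphi(u)=u$, $\psi(u)=1+u^2$.

**Definition 2 (Capture angle.)** *For $\rho<1$, let $\Theta_{p,q}(\rho)$ be the largest $\alpha\le\pi/2$ with the following property: for every $\rho$-admissible input, every solution of (1) with pseudo-orthonormal $W(0)$ and $\hat\theta(0)<\alpha$ satisfies $\hat\theta(t)\to0$. Put $\Theta_{p,q}:=\inf_{\rho<1}\Theta_{p,q}(\rho)$.*

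We first remove $\varphi$ and $\psi$ from the problem. As in [3], system (1) reads
$$\dot W=\zeta^{-1}\big[AW(W^TAW)^{-1}-aW(W^TW)^{-1}\big],$$
where
$$\zeta=\frac{\psi}{\varphi'\det W^TAW},\qquad a=\frac{\psi'\varphi\det W^TW}{\psi\varphi'\det W^TAW}.$$
Since $W^T\dot W=\zeta^{-1}(1-a)I_q$, the form $W=wU$ persists, and
$$w\dot w=\frac{1-a}{\zeta},\qquad \dot U=\frac{AU(U^TAU)^{-1}-U}{\zeta w^2}.$$

The sign of $1-a$ is that of $\bar u(\lambda)-w^{2q}$, where $\lambda=\det U^TAU$ stays in a compact subset of $(0,\infty)$. The function $\bar u$ is continuous, because it marks the unique sign change of a continuous derivative. Hence $w$ and $\zeta$ stay in compact subsets of $(0,\infty)$. The time change $d\tau=dt/(\zeta w^2)$ is therefore bi-Lipschitz. Writing $t$ again for $\tau$, we obtain
$$\dot U=AU(U^TAU)^{-1}-U.\tag{2}$$
Conversely, given an input for (2), one solves $\dot w=(1-a)w$ and inverts the time change. Thus (1) and (2) have the same capture angles, and we work with (2) from now on.

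Equation (2) is unchanged when $A$ is multiplied by a positive scalar. Unless stated otherwise, we normalize so that $\Lambda\succeq I$ and $L\preceq\rho I$. From (2),
$$\dot Y=X+X^T-2Y,\qquad X:=K(H+K)^{-1},\tag{3}$$
where
$$H:=U_1^T\Lambda U_1\succeq I-Y,\qquad K:=U_2^TLU_2\preceq\rho Y.\tag{4}$$

Two padding operations preserve solutions, admissibility and the nonzero angles. One appends zero rows to $U$ and extends $L$ by $\rho I$. The other replaces $U$ and $A$ by $I\oplus U$ and $I\oplus A$. So we may assume $p=2q$ when proving convergence, with at most $n$ nonzero angles. Likewise, it suffices to construct examples for $(p,q)=(2n,n)$.

For $p=2q$, put $C=\operatorname{diag}(\cos\theta_i)$, $S=\operatorname{diag}(\sin\theta_i)$ and
$$U(\theta)=\begin{pmatrix}C\\S\end{pmatrix},\qquad V(\theta)=\begin{pmatrix}-S\\C\end{pmatrix}.$$
By the CS decomposition [4], at any given instant we have $U=U(\theta)$ in suitable orthonormal bases of $\mathcal P$, $\mathcal P^\perp$ and $\mathbb R^q$. Then $\dot U=VZ$, where $Z:=V^TAU(U^TAU)^{-1}$, and
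$$\tfrac12\dot Y_{ii}=X_{ii}-\sin^2\theta_i=Z_{ii}\sin\theta_i\cos\theta_i.\tag{5}$$
If $F$ is $C^1$ and vanishes near $0$, and $\hat\theta<\pi/2$, the derivative formula for the trace of a function of $Y$ gives
$$\frac d{dt}\sum_iF(\theta_i)=\sum_iF'(\theta_i)Z_{ii}.\tag{6}$$

## 4 Some useful lemmas

### 4.1 Bounds on the motion of the angles

The first lemma controls the largest angle. Define
$$\chi(m):=\begin{cases}m/(1+m),&0\le m\le3,\\[2pt] \tfrac14\big(1+\sqrt{1+m}\big),&m\ge3.\end{cases}$$

**Lemma 3 (Quotient bound.)** *If $H\succeq I$ and $0\preceq K\preceq mI$, then $v^TK(H+K)^{-1}v\le\chi(m)|v|^2$ for every $v$.*

**Proof.** Put $b=(H+K)^{-1}v$, $h=Hb$ and $k=Kb$. Then $v=h+k$, and we must bound $\langle k,v\rangle$. The hypotheses give $\langle b,h-b\rangle\ge0$ and $\langle k,mb-k\rangle\ge0$.

Let $m\ge3$ and $x=\chi(m)$, so that $m=8x(2x-1)$. Expanding both sides verifies
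$$x|h+k|^2-\langle k,h+k\rangle=x\Big|h-2b+\frac{2x-1}{2x}k\Big|^2+4x\langle b,h-b\rangle+\frac{\langle k,mb-k\rangle}{4x}.\tag{7}$$
The right-hand side is nonnegative, as required.

Let $0<m<3$ and $k'=k/m$. Identity (7), with $3/4,\ 3,\ 3k'$ in place of $x,\ m,\ k$, gives $\langle h-k',h+3k'\rangle\ge0$. Also $\langle h-k',h\rangle\ge0$, since $|k'|\le|b|\le|h|$. A convex combination gives $\langle h-k',h+mk'\rangle\ge0$, that is, $\langle mv-(1+m)k,v\rangle\ge0$. The case $m=0$ is trivial. □

The next lemma shows that learning can fail only if some angle approaches $\pi/2$.

**Lemma 4** *For a $\rho$-admissible input with $\rho<1$, and while $\hat\theta<\pi/2$,*
$$\frac d{dt}\operatorname{tr}Y\le-2(1-\rho)\cos^2\hat\theta\,\operatorname{tr}Y.$$
*In particular, if $\sup_t\hat\theta(t)<\pi/2$, then $\hat\theta(t)\to0$ exponentially.*

**Proof.** The eigenvalues of $X$ are the min-max values of $v^TKv/v^T(H+K)v$. By (4), this quotient is at most $\rho v^TYv/v^T(I-Y+\rho Y)v$. With $y_i=\sin^2\theta_i$, it follows that
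$$\operatorname{tr}X\le\sum_i\frac{\rho y_i}{1-y_i+\rho y_i}\le\sum_i\big[y_i-(1-\rho)y_i(1-y_i)\big].$$
Now take the trace in (3). □

The sharp dependence on the dimension rests on the following result. It reduces a matrix inequality to a condition on pairs of angles.

**Lemma 5 (Pair test.)** *For every $c>1/3$ there is $r\in(0,\pi/12)$, depending only on $c$, with the following property. Let $p=2q$, let $A$ be $\rho$-admissible for some $\rho<1$, and let $U=U(\theta)$ with $e_i:=\theta_i-\pi/3\le r$ for all $i$. Suppose that the weights $f_i\ge0$ vanish when $e_i<-r$ and satisfy*
$$f_j\ge c\,f_i\,(2e_i+e_j)_+^2\qquad\text{for all }i,j.\tag{8}$$
*Then $\sum_if_iZ_{ii}\le0$.*

**Proof.** We first split $Z_{ii}$ into elementary contributions. Rescale $A$ so that $\Lambda\succ I\succ L$, and put
$$Q:=(A-I)^{-1}+UU^T=\begin{pmatrix}Q_1&CS\\CS&-Q_2\end{pmatrix}.$$
Here
$$Q_1=(\Lambda-I)^{-1}+C^2\succ C^2,\qquad Q_2=(I-L)^{-1}-I+C^2\succ C^2.$$

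Take a singular value decomposition
$$Q_1^{-1/2}CSQ_2^{-1/2}=\sum_{s=1}^q\tan\gamma_s\;a_sb_s^T.$$
Since $Q_1^{-1/2}C$ and $CQ_2^{-1/2}$ are contractions, $0\le\gamma_s\le\hat\theta$. Define
$$\xi_s=\sqrt{\cos\gamma_s}\,Q_1^{-1/2}a_s,\qquad \eta_s=\sqrt{\cos\gamma_s}\,Q_2^{-1/2}b_s.$$
Let $B$ be the invertible matrix whose columns are the pairs $\binom{\xi_s}{0},\binom{0}{\eta_s}$. Then
$$B^TQB=\bigoplus_sR_s,\qquad R_s=\begin{pmatrix}\cos\gamma_s&\sin\gamma_s\\ \sin\gamma_s&-\cos\gamma_s\end{pmatrix}=R_s^{-1}.$$
Hence $Q^{-1}=B(\bigoplus_sR_s)B^T$.

The identities $Q(A-I)U=U(U^TAU)$ and $V^TU=0$ give $Z=V^TQ^{-1}U$. Therefore
$$Z_{ii}=\sum_s\Big[-\tfrac12(\xi_{si}^2+\eta_{si}^2)\sin2\theta_i\cos\gamma_s+\xi_{si}\eta_{si}\cos2\theta_i\sin\gamma_s\Big].$$
With $\mu_{si}^\pm:=(\xi_{si}\pm\eta_{si})^2/4\ge0$, this becomes
$$Z_{ii}=-\sum_s\big[\mu_{si}^+\sin(2\theta_i-\gamma_s)+\mu_{si}^-\sin(2\theta_i+\gamma_s)\big].\tag{9}$$

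We also have $\xi_s^TCS\eta_s=\sin\gamma_s$ and $\tfrac12(|C\xi_s|^2+|C\eta_s|^2)\le\cos\gamma_s$. Multiplying the first relation by $\cos\gamma_s$, the second by $\sin\gamma_s$, and subtracting gives
$$\sum_i\mu_{si}^-\cos\theta_i\sin(\theta_i+\gamma_s)\le\sum_j\mu_{sj}^+\cos\theta_j\sin(\theta_j-\gamma_s).\tag{10}$$

Now fix $s$, write $\gamma=\gamma_s=\pi/3+\sigma$, and put
$$M:=\max_{i:\,f_i>0}\ f_i\,\frac{[-\sin(2\theta_i+\gamma)]_+}{\cos\theta_i\sin(\theta_i+\gamma)}.$$
(If all weights vanish, there is nothing to prove.) By (9) and (10), the contribution of $s$ to $\sum_if_iZ_{ii}$ is at most
$$\sum_j\mu_{sj}^+\big[M\cos\theta_j\sin(\theta_j-\gamma)-f_j\sin(2\theta_j-\gamma)\big].$$
If $f_j>0$, then $0<2\theta_j-\gamma<\pi$. So a bracket can be positive only if $M>0$ and $\theta_j>\gamma$.

In that case, let $i$ attain $M$. Then $2e_i+\sigma>0$ and $e_j-\sigma>0$, so $\theta_i,\theta_j,\gamma$ all lie within $2r$ of $\pi/3$. Moreover,
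$$\sin(2e_i+\sigma)\sin(e_j-\sigma)\le\tfrac14(2e_i+e_j)^2.$$
It follows that
$$\frac{M\cos\theta_j\sin(\theta_j-\gamma)}{\sin(2\theta_j-\gamma)}\le f_i(2e_i+e_j)_+^2\cdot\frac{\cos\theta_j}{4\cos\theta_i\sin(\theta_i+\gamma)\sin(2\theta_j-\gamma)}.$$
The last fraction tends to $1/3$ as $r\to0$, so it is at most $c$ for small $r$. By (8), every bracket is then nonpositive. □

### 4.2 Steering the angles

In this subsection $(p,q)=(2n,n)$ and $0<\rho\le1$.

**Definition 6 (Vulnerable frame.)** *A frame is $\rho$-vulnerable if some finite sequence of constant $\rho$-admissible covariances drives it, under (2), to a frame with $\det U_1<0$.*

By continuous dependence on the initial state, the $\rho$-vulnerable frames form an open set. A $1$-vulnerable frame is $\rho$-vulnerable for some $\rho<1$: multiply the finitely many blocks $L$ by a factor $\rho$ close to $1$.

Learning can be made to fail from any vulnerable frame with $\det U_1>0$. At some instant $\det U_1=0$, so $u^TU=0$ for a unit vector $u\in\mathcal P$. From then on, use a constant admissible covariance with $Au=\lambda u$. The row $u^TU$ obeys the linear equation
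$$\frac d{dt}\,u^TU=u^TU\big[\lambda(U^TAU)^{-1}-I\big],$$
so it stays zero. Thus $\hat\theta=\pi/2$ forever.

It is convenient to allow limits of covariances. Put $N=\Lambda^{-1}$. Where $U_1$ is invertible, put $T=U_2U_1^{-1}$. The right-hand side of (2) then equals
$$E(U^TE)^{-1}-U,\qquad E=\begin{pmatrix}I\\LTN\end{pmatrix},\qquad U^TE=U_1^T(I+T^TLTN).$$
A product of two positive-semidefinite matrices has nonnegative eigenvalues. So this field extends smoothly to the compact set of *controls*
$$0\preceq N\preceq I,\qquad 0\preceq L\preceq\rho I.$$
Write $z(N,L,\theta)$ for the vector $(Z_{11},\dots,Z_{nn})$ at $U(\theta)$.

**Lemma 7 (Steering.)** *Let $\theta:[0,t_1]\to(0,\pi/2)^n$ be a piecewise $C^1$ curve whose velocity lies, at each time, in the convex hull of the vectors $z(N,L,\theta(t))$. If $U(\theta(t_1))$ is $\rho$-vulnerable, so is $U(\theta(0))$.*

**Proof.** For a diagonal sign matrix $D$, replacing $(N,L)$ by $(DND,DLD)$ replaces $Z$ by $DZD$. Averaging over $D$ removes the off-diagonal entries. Hence the velocity $V\operatorname{diag}(\dot\theta)$ of $U(\theta(t))$ is a convex combination of the fields of finitely many controls.

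Divide each smooth piece into steps of length at most $h$. In each step, apply in turn the controls that represent the velocity at its left end, for times proportional to their coefficients. Near the curve, all the fields are uniformly bounded and uniformly Lipschitz. The local error is therefore $o(h)$, uniformly, and by Gronwall's inequality the final error tends to zero with $h$.

For small $h$, the endpoint lies in the open set of vulnerable frames. This remains true after the finitely many controls are perturbed to positive-definite ones. □

A control that is block diagonal with respect to a partition of the indices acts separately on each block. We need two kinds of block.

A *scalar block* $N=1$, $L=\ell$ gives, by (5),
$$z=-\frac{(1-\ell)\sin\theta\cos\theta}{\cos^2\theta+\ell\sin^2\theta}.\tag{11}$$
An index with $\ell=\rho$ is called *idle*. Its angle remains in $(0,\pi/2)$, and is constant if $\rho=1$.

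A *pair block* acts on two angles $(\alpha,\beta)$ by
$$N=uu^T,\quad L=\rho vv^T,\qquad u=(\cos\omega,\sin\omega)^T,\quad v=(\cos\omega,-\sin\omega)^T.$$
In the limit of (3), $X=J(I+J)^{-1}$, where $J=SLS\,C^{-1}NC^{-1}$. Put $g=\cos^2\omega\tan\alpha-\sin^2\omega\tan\beta$. Then $J=\rho g\,Svu^TC^{-1}$ has rank at most one and trace $\rho g^2$, so
$$X_{11}=\frac{\rho g\cos^2\omega\tan\alpha}{1+\rho g^2},\qquad X_{22}=-\frac{\rho g\sin^2\omega\tan\beta}{1+\rho g^2}.\tag{12}$$

**Lemma 8 (Crossing.)** *There is $\alpha_\star\in(\pi/3,\pi/2)$, depending only on $\rho$, such that $U(\theta)$ is $\rho$-vulnerable whenever $n\ge2$, $\theta\in(0,\pi/2)^n$, $\theta_1\ge\alpha_\star$ and $\theta_2\ge\pi/4$.*

**Proof.** Leaving the other indices idle, we may assume $n=2$. Take
$$\Lambda=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad L=\frac\rho3\Lambda.$$
At $U(\pi/2,\pi/4)$ we have $\det U_1=0$, and (2) gives
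$$\frac d{dt}\det U_1=-\frac{\Lambda_{12}L_{12}}{2\sqrt2\,\det U^TAU}<0.$$
So this frame is vulnerable. By openness, so is $U(\alpha,\pi/4)$ for all $\alpha$ close to $\pi/2$.

From a general $\theta$ as in the statement, apply $N=I$, $L=\operatorname{diag}(\rho,0)$. By (11), $\dot\theta_2=-\tan\theta_2$, so $\theta_2$ reaches $\pi/4$ in time less than $1$. Meanwhile $\dot\theta_1\ge-\rho^{-1}\cos\theta_1$, so $\pi/2-\theta_1$ grows by a factor of at most $\exp(1/\rho)$. Lemma 7 completes the proof if $\alpha_\star$ is close enough to $\pi/2$. □

## 5 Principal result for a prescribed gap

For $0<\rho<1$, define
$$\vartheta(\rho):=\arccos\Big(\tfrac12\sqrt{1-\sqrt{1-\rho}}\Big)\in(\pi/3,\pi/2).$$

**Theorem 9 (Dimension-free capture angle.)** *Let $0<\rho<1$, and consider system (2).*

1. *For all $p,q$ and every $\rho$-admissible input, if $\hat\theta(0)<\vartheta(\rho)$, then $\hat\theta(t)$ is nonincreasing and tends to zero exponentially. If $\rho\tan^2\hat\theta(0)\le3$, in particular if $\hat\theta(0)\le\pi/3$, then*
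$$\tan\hat\theta(t)\le\exp(-(1-\rho)t)\tan\hat\theta(0).$$
2. *For every $\alpha_0\in(\vartheta(\rho),\pi/2)$ and all sufficiently large $n$, there are an initial frame with $\hat\theta(0)=\alpha_0$ and a piecewise constant $\rho$-admissible input, with finitely many switches, such that $\hat\theta(t)=\pi/2$ for all large $t$.*

*Consequently $\Theta_{p,q}(\rho)\ge\vartheta(\rho)$, and $\Theta_{p,q}(\rho)\to\vartheta(\rho)$ as $n\to\infty$.*

**Proof.** For $0<\alpha<\pi/2$, put $m=\rho\tan^2\alpha$, $y=\sin^2\alpha$ and $G(\alpha)=\chi(m)-y$. We claim that $G(\alpha)$ has the sign of $\alpha-\vartheta(\rho)$.

If $m\ge3$, then $\alpha>\pi/3$, and $G$ has the sign of $m-8y(2y-1)$. This is the sign of
$$\rho-8\cos^2\alpha\,(1-2\cos^2\alpha)=(1-4\cos^2\alpha)^2-(1-\rho),$$
and hence of $\alpha-\vartheta(\rho)$. At $\alpha=\vartheta(\rho)$ we have $m=8y(2y-1)>3$. So the remaining range $m\le3$ lies below $\vartheta(\rho)$, and there
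$$G(\alpha)\le-(1-\rho)y(1-y)<0.\tag{13}$$
This proves the claim.

For the first statement, apply Lemma 3 to $H/\cos^2\hat\theta$ and $K/\cos^2\hat\theta$, with $m=\rho\tan^2\hat\theta$. The right derivative of the largest eigenvalue of $Y$ is the maximum of $v^T\dot Yv$ over the corresponding unit eigenvectors. By (3),
$$\frac{d^+}{dt}\sin^2\hat\theta\le2G(\hat\theta).$$
This proves monotonicity, and Lemma 4 gives convergence. When $m\le3$, inequality (13) gives $\frac{d^+}{dt}\ln\tan\hat\theta\le-(1-\rho)$ wherever $\hat\theta>0$, which is the stated rate.

For the second statement, consider a pair block with equal angles $\alpha=\beta>\vartheta(\rho)$. By (12),
$$X_{11}=\frac{m\cos2\omega\,(1+\cos2\omega)}{2(1+m\cos^22\omega)}.$$
Since $m>3$, we may choose $\cos2\omega=1/(\sqrt{1+m}-1)$. This gives $X_{11}=\chi(m)$, and so
$$z_1=\frac{G(\alpha)}{\sin\alpha\cos\alpha}>0.\tag{14}$$

If $\alpha_0\ge\alpha_\star$, Lemma 8 already applies with all angles equal to $\alpha_0$. Otherwise, compactness provides $h,\nu>0$ with the following property. For every $\alpha\in[\alpha_0,\alpha_\star]$, the solution of $\dot\theta=z$ from $(\alpha,\alpha)$, with the above control held constant, stays in $(0,\pi/2)^2$ for time $h$, and its first angle gains at least $\nu$.

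Let $k=\lceil(\alpha_\star-\alpha_0)/\nu\rceil$ and $n\ge2^{k+1}$. Start with all $n$ angles equal to $\alpha_0$. Call $2^{k+1}$ of the indices active and leave the others idle. In each round, pair the active indices and apply the pair control for time $h$. Then make the second member of each pair idle.

At the end of each round the active angles are equal, and they have gained at least $\nu$. After at most $k$ rounds, at least two angles lie in $[\alpha_\star,\pi/2)$. By Lemmas 8 and 7, the initial frame is vulnerable. The argument following Definition 6 supplies the required input. □

## 6 The sixty-degree law

As the gap closes, $\vartheta(\rho)$ decreases to $\pi/3$. In a network of fixed size, however, one angle rises only at the expense of others, and their number is limited. The next theorem measures this effect exactly to first order.

**Theorem 10 (Gap-free capture angle.)** *As $n=\min\{q,p-q\}\to\infty$,*
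$$\Theta_{p,q}=\frac\pi3+\frac{1+o(1)}{\sqrt{6n}}.$$

Fix $\kappa>0$ and put $\varepsilon=\kappa/\sqrt{6n}$. We show that, for large $n$, the initial angle $\pi/3+\varepsilon$ permits failure if $\kappa>1$ and guarantees success if $\kappa<1$. These two statements prove the theorem.

### 6.1 Failure above the threshold

**Proof for $\kappa>1$.** Take $\rho=1$, and start with all $n$ angles equal to $\pi/3+\varepsilon$. We raise the first angle $\alpha$ while keeping the other $n-1$ angles at a common value $\beta$.

In a pair block, $g$ may take any value in $[-\tan\beta,\tan\alpha]$. Write $g=\tan\gamma$, so that $\cos^2\omega=(\tan\gamma+\tan\beta)/(\tan\alpha+\tan\beta)$. Then (12) becomes
$$X_{11}=\frac{\sin\alpha\sin\gamma\sin(\beta+\gamma)}{\sin(\alpha+\beta)},\qquad X_{22}=-\frac{\sin\beta\sin\gamma\sin(\alpha-\gamma)}{\sin(\alpha+\beta)}.$$
By (5) and the product-to-sum formulas,
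$$z_1=-\frac{\sin(\alpha-\gamma)\sin(\alpha+\beta+\gamma)}{\cos\alpha\sin(\alpha+\beta)},\qquad z_2=-\frac{\sin(\beta+\gamma)\sin(\alpha+\beta-\gamma)}{\cos\beta\sin(\alpha+\beta)}.$$

Put $\delta=2\alpha+\beta-\pi$, whose initial value is $\delta_0=3\varepsilon$. While $\delta>0$, choose $\gamma=(\pi-\beta)/2=\alpha-\delta/2$. Average the controls that pair index $1$ with index $j$ and leave the rest idle, over $j=2,\dots,n$. This produces the velocities
$$\dot\alpha=\frac{\sin^2(\delta/2)}{\cos\alpha\sin(\alpha+\beta)},\qquad \dot\beta=-\frac{\cos(\beta/2)\sin(\beta+\delta/2)}{(n-1)\cos\beta\sin(\alpha+\beta)}.\tag{15}$$

Consider the compact region $\mathcal R=\{\pi/4\le\beta\le\alpha\le\alpha_\star,\ \delta\ge0\}$. Within it, the solution of (15) satisfies
$$\frac{d\beta}{d\alpha}=-\frac{P(\alpha,\beta)}{(n-1)\delta^2},\qquad \frac{d\delta}{d\alpha}=2-\frac{P(\alpha,\beta)}{(n-1)\delta^2},$$
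where
$$P(\alpha,\beta)=\frac{\delta^2}{\sin^2(\delta/2)}\cdot\frac{\cos\alpha\cos(\beta/2)\sin(\beta+\delta/2)}{\cos\beta}.$$
The function $P$ extends to a positive continuous function on $\mathcal R$, with $P(\pi/3,\pi/3)=3$.

Fix $b$ with $2/\kappa^2<b<2$. Then $(n-1)\delta_0^2\to3\kappa^2/2>3/b$. The part of $\mathcal R$ where $\alpha\le\pi/3+r$ shrinks to the point $(\pi/3,\pi/3)$ as $r\to0$. So there is a fixed small $r>0$ such that, for all large $n$, we have $P\le b(n-1)\delta_0^2$ on that part.

Consequently $d\delta/d\alpha\ge2-b$ until $\alpha=\pi/3+r$. At that point $\delta\ge(2-b)r/2$. From there on $P/((n-1)\delta^2)=O(1/n)$, so the inequality $d\delta/d\alpha\ge2-b$ persists as long as the solution stays in $\mathcal R$.

The total decrease of $\beta$ is therefore at most
$$\frac{\max_{\mathcal R}P}{n-1}\int_0^\infty\frac{ds}{(\delta_0+(2-b)s)^2}=O(n^{-1/2}).$$
For large $n$, the angle $\beta$ stays above $\pi/4$. Since $\dot\alpha\ge\sin^2(\delta_0/2)$, the angle $\alpha$ reaches $\alpha_\star$ in finite time.

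By Lemmas 8 and 7, the initial frame is $1$-vulnerable, and hence $\rho$-vulnerable for some $\rho<1$. Thus $\Theta_{p,q}\le\pi/3+\varepsilon$. □

### 6.2 Convergence below the threshold

**Proof for $\kappa<1$.** Choose $c>1/3$ and $R>2$ such that
$$\frac94c\kappa^2<\int_{1+1/R}^{R}\exp\big(-\tfrac43(x-1)\big)\,dx.\tag{16}$$
This is possible because the left side tends to $3\kappa^2/4$ as $c\downarrow1/3$, and the right side tends to $3/4$ as $R\to\infty$. Let $r$ be given by Lemma 5, and put
$$f_+(x)=\exp\big(-\tfrac43(x-1)\big),\qquad f_-(x)=9c\varepsilon^2\exp\big(\tfrac23(x-1)\big).$$
Take $n$ so large that $3R\varepsilon\le r$ and $f_-\le f_+$ on $(-\infty,R]$. This requirement does not involve $\rho$.

Choose a continuous function $f\ge0$ as follows:

- $f=0$ on $(-\infty,-3R]$, and $f\le f_-$ on $[-3R,-2R]$;
- $f=f_-$ on $[-2R,1]$;
- $f_-\le f\le f_+$ on $[1,1+1/R]$, and $f=f_+$ on $[1+1/R,\infty)$.

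We claim that
$$f(x')\ge c\varepsilon^2f(x)(2x+x')_+^2\qquad\text{for all }x,x'\le R.\tag{17}$$
If $x'<-2R$, the right side is zero. Otherwise, the inequality $s_+\le3\exp(s/3-1)$ gives
$$c\varepsilon^2f(x)(2x+x')_+^2\le9c\varepsilon^2f_+(x)\exp\big(\tfrac43(x-1)+\tfrac23(x'-1)\big)=f_-(x')\le f(x').$$

Now take any $\rho<1$, any $\rho$-admissible input and any solution with $\hat\theta(0)\le\pi/3+\varepsilon$. Pad it so that $p=2q$, keeping the original value of $n$. Put $x_i=(\theta_i-\pi/3)/\varepsilon$ and
$$\Phi:=\sum_i\int_{-\infty}^{x_i}f(x)\,dx.$$
While all $x_i\le R$, the weights $f_i=f(x_i)$ satisfy the hypotheses of Lemma 5, by (17). By (6), $\Phi$ is then nonincreasing.

Initially all $x_i\le1$, and at most $n$ terms of $\Phi$ are nonzero. Hence
$$\Phi(0)\le n\int_{-\infty}^1f_-(x)\,dx=\frac{27}2cn\varepsilon^2=\frac94c\kappa^2.$$
If some $x_i$ reached $R$, then at the first such time $\Phi$ would be at least the right side of (16). This is impossible.

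Thus $\hat\theta(t)<\pi/3+R\varepsilon<\pi/2$ for all $t$, and Lemma 4 gives convergence. Therefore $\Theta_{p,q}\ge\pi/3+\varepsilon$, which completes the proof of Theorem 10. □

## 7 Complements and discussion

### 7.1 Stationary inputs

The first statement of Theorem 9 applies to a constant covariance. It supplies an explicit hypothesis under which the convergence to the principal subspace asserted in [3] holds. An initial angle of at most $60^\circ$ suffices for every dimension and every positive gap, and multiple eigenvalues are allowed on either side of the gap.

As a threshold for *monotone* decrease, $\vartheta(\rho)$ is sharp already for stationary inputs with $p=4$ and $q=2$. Indeed, the positivity in (14) persists for a nearby covariance with eigenvalues $1/s,\ 1,\ \rho,\ \rho s$, where $s>0$ is small. For that covariance the largest angle initially increases.

### 7.2 Related learning systems

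On pseudo-orthonormal weights, the natural-gradient system of [3, Section 7.1] is (1) multiplied by a constant times $w^2$. It therefore has the same capture angles. So does the flow of [7] started from orthonormal weights, which is (2) itself.

### 7.3 Scope of the examples

- Failure from acute angles needs two interacting angles. For $n=1$, Lemma 4 gives $\Theta_{p,q}(\rho)=\pi/2$. For every $n\ge2$ and every $\rho\in(0,1)$, Lemma 8 gives $\Theta_{p,q}(\rho)<\pi/2$.
- The failing input is chosen for the initial frame, and the frames for which such a choice exists contain an open set. Once the input is fixed, sufficiently close initial frames stay near $90^\circ$ for as long as desired. We do not claim that one input causes permanent failure on an open set.
- The examples use fast switching and a large spread of eigenvalues. The exact capture angle for stationary or slowly varying inputs is not determined here. Theorems 9 and 10 bound it from below.

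## 8 Conclusions

With pseudo-orthonormal weights and a fixed, uniformly separated principal subspace, RUT learning tolerates every admissible fluctuation of the covariance from initial angles up to $60^\circ$. We have found the best dimension-free enlargement of this angle for a given spectral gap, and the leading term $1/\sqrt{6n}$ of the best gap-free enlargement for a given network size. No choice of the functions $\varphi$ and $\psi$ allowed in Section 3 improves either value.
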